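# Connect, Draw, & Reweight: A Short Proof of the $\mathcal O(\log^2 n)$ Bound for Online Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamann, Markarian, Meyer auf der Heide, and Wahby modeled the placement of charging stations in a robot warehouse as the *Online Connected Dominating Set* problem (OCDS). They gave a randomized algorithm that is $\mathcal O(\log^2 n)$-competitive against an oblivious adversary on $n$-node graphs with unit node costs. We give a short, self-contained proof of this theorem using a simpler algorithm. When an undominated node arrives, the algorithm connects it by a shortest path, buys one node drawn from its neighborhood according to weights, and raises those weights. The analysis counts the requests that cause a purchase, and this count controls the cost of both domination and connection. The same bound can be attained deterministically. For completeness, we also include Korman's argument that the ratio is optimal among polynomial-time algorithms, up to a constant factor, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

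**Keywords and phrases** connected dominating set, online algorithm, competitive analysis, multiplicative weights

## 1 Introduction

Where should a warehouse install its next charging station, when nobody knows where the robots will work tomorrow? Every busy area needs a station nearby, and robots must be able to travel between busy areas by hopping from station to station. Hamann *et al.* [8] captured these two requirements in the following problem.

▶ **Definition 1.** (OCDS) A connected undirected graph $G=(V,E)$ with $n$ nodes is known in advance. Sets $D_1,D_2,\ldots\subseteq V$ of *requests* arrive one at a time. An algorithm maintains a set $S\subseteq V$, to which it may only add nodes. After each arrival, $S$ must induce a connected subgraph and must *dominate* every request so far, meaning that the request belongs to $S$ or has a neighbor in $S$. The cost is $|S|$.

Let $\mathcal{OPT}$ be the minimum size of a connected set dominating all requests. A randomized algorithm is *$c$-competitive* against an oblivious adversary if $\mathbb E|S|\le c\cdot\mathcal{OPT}+\alpha$ for every graph and every request sequence fixed in advance, where $\alpha$ is an absolute constant. Logarithms are to base 2.

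The main theorem of [8] gives a randomized $\mathcal O(\log^2 n)$-competitive algorithm. That algorithm has one phase for domination and another for connection. Each phase builds a feasible fractional solution, rounds it with a random threshold, and repairs the result if the rounding fails. The second phase also computes minimum cuts.

Our proof needs none of these steps. We keep one weight per node and make one random draw per undominated request. The update is chosen so that *the weight of a neighborhood grows by no more than the probability that the draw hits it*. An undominated request is therefore unlikely to have a neighborhood of more than logarithmic weight. When the weight is at most logarithmic, the update multiplies the weight of some node of the optimum by $1+\Omega(1/\log n)$, which can happen only $\mathcal O(\log^2 n)$ times per node. This bounds the number of requests that cause a purchase, and a pigeonhole argument turns that number into the total cost.

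The resulting ratio is $8(1+\lceil\log n\rceil)^2$, with $\alpha=0$, and its proof uses no outside result. As in [8], optimality comes from Korman's lower bound [10]. That bound concerns polynomial-time algorithms and assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Appendix A derives it for OCDS from the hardness of approximating Set Cover.

## 2 Related Work

We review earlier routes to the bound and then the sources of our ideas.

### 2.1 Online Connected Dominating Sets

Markarian [13] studied a leasing version of OCDS. Her algorithm keeps the fractional first phase of [8] and hands the connection of representative requests to an online algorithm for edge-weighted Steiner problems. Markarian and Kassar [14] later gave a deterministic algorithm for OCDS. Thus neither determinism nor the use of edge-weighted Steiner trees is new here.

Using a Steiner tree algorithm as a black box requires care, because the optimum need not contain the requests. In a star, $\mathcal{OPT}=1$, while a tree spanning $q\ge2$ leaves has $q$ edges. For $q$ terminals, an $\mathcal O(\log n)$ competitive ratio therefore gives only $\mathcal O((\mathcal{OPT}+q)\log n)$. Lemma 3 avoids the factor $\log n$ on $q$.

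### 2.2 Online Set Cover and Steiner Trees

Multiplicative weights for online set cover, and an exponential potential on the uncovered elements, are due to Alon *et al.* [1]. Their unweighted algorithm raises weights until the request is fractionally covered and then buys logarithmically many sets. Lemma 2 is a streamlined form of their method, with one update and one draw per undominated request.

Random purchases accompany the weight updates in the algorithm of Berman and DasGupta [3], and in the random-order algorithm of Gupta, Kehne, and Levin [7]. Doron Arad, Gal, and Naor [6] study a different, incremental model of domination. They use an exponential potential to pay for requests that are covered fractionally but not integrally, which resemble our heavy requests.

The greedy shortest-path rule for online Steiner trees was analyzed by Imase and Waxman [9]. Lemma 3 adapts the classical bound on its $j$-th most expensive connection; see Alon and Azar [2]. For online Steiner trees with arbitrary node costs, Borst, Eliáš, and Venzin [4] obtained the ratio $\mathcal O(\log^2 n)$. Koutsoutis *et al.* [11] gave a simpler algorithm that combines an online LP solver, threshold rounding, and greedy paths. Our argument is specific to unit costs and solves no LP.

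## 3 Online Algorithm

Let $N[v]$ consist of $v$ and its neighbors, and write $w(X)=\sum_{u\in X}w(u)$. The nodes of each $D_t$ are processed one by one, in a fixed order. A request is *paid* if it is undominated when its turn comes. Other requests are ignored.

> **Algorithm 1**
>
> Start with $S=\emptyset$ and $w(u)=1/n$ for all $u\in V$.
> For each paid request $v$, let $W=w(N[v])$ and do the following.
>
> **Step 1 (connect).** Add to $S$ the nodes of a shortest path from $v$ to $S$, including $v$. If $S$ is empty, add just $v$.
>
> **Step 2 (draw).** Draw one node $u\in N[v]$ with probability $w(u)/W$ and add it to $S$.
>
> **Step 3 (reweight).** Multiply the weight of every node in $N[v]$ by $1+1/\lceil W\rceil$.

Step 1 dominates $v$ and keeps $S$ connected. The node drawn in Step 2 equals $v$ or is adjacent to it, so the solution is always feasible.

A node can be paid only on its first arrival, so there are at most $n$ paid requests. Each adds at most 1 to the total weight, so $W\le n+1$. The weights are therefore rationals with a common denominator of $\mathcal O(n\log n)$ bits, and the algorithm runs in expected polynomial time using fair coins.

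## 4 Competitive Analysis

Fix a nonempty request sequence and an optimal solution $T$. Put
$$k=|T|=\mathcal{OPT},\qquad L=1+\lceil\log n\rceil,$$
and let $q$ be the number of paid requests. We first bound $q$, and then bound the cost in terms of $q$.

▶ **Lemma 2.** *The number of paid requests satisfies $\mathbb E[q]\le 2L^2k$.*

**Proof.** Call a paid request *light* if its value $W$ is at most $L$, and *heavy* otherwise.

*Light requests.* Fix $t\in T$, and suppose that $m\ge1$ light requests lie in $N[t]$. Each multiplies $w(t)$ by at least $1+1/L\ge 2^{1/L}$. Just before the last of them,
$$2^{(m-1)/L}/n\;\le\; w(t)\;\le\; L .$$
Since $n$ and $L$ are both at most $2^{L-1}$, we get $m\le 1+L(2L-2)\le 2L^2-1$. As $T$ dominates all requests, at most $(2L^2-1)k$ requests are light.

*Heavy requests.* Fix a requested node $x$. Let $Z=2^{w(N[x])}$ while $x$ is undominated, and $Z=0$ afterwards. Initially $Z\le2$.

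Condition on the history before a paid request $v$, and put $p=w(N[x]\cap N[v])/W$. Step 2 draws a node dominating $x$ with probability $p$. Step 3 increases $w(N[x])$ by $pW/\lceil W\rceil\le p$. Hence the new value of $Z$ has expectation at most
$$(1-p)\,2^{p}Z\;\le\;Z. \tag{1}$$
Ignored requests leave $Z$ unchanged. The position of the first arrival of $x$ is fixed in advance, so $\mathbb E[Z]\le 2$ just before it.

If $x$ is heavy, then $Z>2^L\ge 2n$ at that moment. By Markov's inequality, this has probability at most $1/n$. Summing over $x$, the expected number of heavy requests is at most $1\le k$. ◀

▶ **Lemma 3.** *In every run, $|S|\le 3q+2Lk$.*

**Proof.** The *cost* of a paid request is the number of nodes added while serving it. The first costs at most 2. Any later one costs at most 1 plus its distance to any earlier paid request, because that request belongs to $S$.

Going around a spanning tree of $G[T]$ gives a closed walk of length $2(k-1)$ through all nodes of $T$. For each paid request, mark a position on the walk whose node dominates it.

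Among any $j\ge2$ paid requests, two have marks at most $2k/j$ apart along the walk. These two requests are at distance at most $2+2k/j$, so the later one costs at most $3+2k/j$. Applied to the $j$ most expensive requests, this shows that the $j$-th largest cost is at most $3+2k/j$. The same bound holds for $j=1$, since any two requests are at distance at most $k+1$. Therefore
$$|S|\;\le\;\sum_{j=1}^{q}\Bigl(3+\frac{2k}{j}\Bigr)\;\le\;3q+2k(1+\ln n)\;\le\;3q+2Lk. \qquad ◀$$

Together, the two lemmas give $\mathbb E|S|\le 6L^2k+2Lk\le 8L^2k$, which completes the proof of the upper bound. The matching lower bound is Korman's.

▶ **Lemma 4** (after Korman [10]). *There is a constant $\gamma>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm for OCDS running in expected polynomial time is $\gamma\log^2 n$-competitive against an oblivious adversary.*

**Proof.** See Appendix A. ◀

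▶ **Theorem 5.** *On every connected $n$-node graph and every request sequence fixed in advance, Algorithm 1 satisfies*
$$\mathbb E|S|\;\le\; 8\,(1+\lceil\log n\rceil)^2\cdot\mathcal{OPT}.$$
*It is thus an $\mathcal O(\log^2 n)$-competitive randomized algorithm for OCDS. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this ratio is optimal up to a constant factor among algorithms running in expected polynomial time.*

▶ **Remark 6** (Removing the randomness). Give each node $x$ a value $z(x)$, initially 1. Multiply it by $1+\delta$ whenever Step 3 raises $w(N[x])$ by $\delta$. Let $\Phi$ be the sum of $z(x)$ over the undominated nodes, so that initially $\Phi=n$.

With $p$ as in (1), we have $\delta\le p\le1$ and $(1-p)(1+\delta)\le1$. A paid request therefore does not increase $\Phi$ in expectation. If Step 2 instead chooses the node $u\in N[v]$ that minimizes the resulting $\Phi$, then $\Phi\le n$ throughout.

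Since $1+\delta\ge2^\delta$ on $[0,1]$, every undominated $x$ satisfies $2^{w(N[x])-1}\le z(x)\le n$, and so no request is heavy. The count of light requests and Lemma 3 are unchanged. All numbers have polynomially many bits, so this is a deterministic polynomial-time algorithm with $|S|\le 8L^2\cdot\mathcal{OPT}$.

## 5 Open Problems

Our analysis uses unit costs when it moves from a request to a node of the optimum that dominates it, at a price of one node. It would be interesting to know whether a similarly short argument handles the leasing model of [13].

The optimality in Theorem 5 concerns efficient algorithms. For randomized online set cover with $n$ elements and $m$ sets, Levin [12] recently proved an unconditional lower bound of $\Omega\bigl(\log n\log m/(\log\log n+\log\log m)\bigr)$ for $\log^2 n\le m\le 2^n$. We do not know whether unlimited computation permits an $o(\log^2 n)$ ratio for OCDS.

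## A Proof of Lemma 4

The construction is Korman's [10], with the sets joined into a clique. We use one published result [15, 5]: *there is a constant $c>0$ such that it is NP-hard to approximate Set Cover within a factor $c\log N$, where $N$ is the number of elements plus the number of sets.*

**Proof.** Put $\gamma=c/256$, and suppose that a $\gamma\log^2n$-competitive algorithm exists. Take a Set Cover instance $(U,\mathcal F)$ with $|U|\ge2$ and optimum $\kappa$. We may assume that $N=|U|+|\mathcal F|$ is large. Let $h=\lceil\log N\rceil$, and take a complete binary tree of height $h$. Build a graph with two kinds of nodes:

- A node $(\ell,A)$ for each leaf $\ell$ and set $A\in\mathcal F$. These nodes form a clique.
- A node $(a,e)$ for each tree vertex $a$ and element $e\in U$. It is adjacent exactly to those $(\ell,A)$ for which $\ell$ is below $a$ (possibly $\ell=a$) and $e\in A$.

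This graph is connected and has $n\le4N^2$ nodes, so $\log n\le4h$.

Choose a uniformly random root-to-leaf path $a_0,\ldots,a_h$, and request the sets $\{a_i\}\times U$ for $i=0,\ldots,h-1$ in order. An optimal cover placed at the leaf $a_h$ shows that $\mathcal{OPT}\le\kappa$.

After round $i$, let $C_i$ consist of the clique nodes of $S$ whose leaf is below $a_i$. Since $S$ is connected and dominates at least two nonadjacent requests, every $(a_i,e)$ has a neighbor in $S$. Hence the sets appearing in $C_i$ cover $U$.

Given the run so far, $a_{i+1}$ is a uniformly random child of $a_i$. In expectation, half of the nodes of $C_i$ therefore have a leaf that is not below $a_{i+1}$. These parts of the sets $C_i$ are disjoint for different $i$, so
$$\frac h2\,\mathbb E\Bigl[\min_i|C_i|\Bigr]\;\le\;\frac12\sum_{i=0}^{h-1}\mathbb E|C_i|\;\le\;\mathbb E|S|\;\le\;16\gamma h^2\kappa+\alpha .$$
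As $h\le2\log N$, for large $N$ this gives $\mathbb E[\min_i|C_i|]\le\frac c2\,\kappa\log N$. By Markov's inequality, the smallest $C_i$ yields a cover of size at most $c\,\kappa\log N$ with probability at least $1/2$.

Stopping the simulation at four times the polynomial bound on its expected running time leaves a success probability of at least $1/4$. Repeating it gives a bounded-error polynomial-time $c\log N$-approximation for Set Cover, and so $\mathsf{NP}\subseteq\mathsf{BPP}$. ◀
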